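# Hidden Hierarchy in Ising Models: Efficient Learning Takes Quadratically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Observed variables are often correlated through a hierarchy that is itself hidden. The basic binary example is the *latent-tree Ising model*. With $n$ leaves, it can be learned to constant accuracy from $\tilde O(n)$ samples, but the best published bound for a polynomial-time learner is $\tilde O(n^{14})$. Kandiros et al. (2023) asked whether the problem has a statistical-computational gap. We show that it does when the tree is unknown, assuming the planted clique conjecture, and we determine its size. We give a polynomial-time algorithm that reaches KL divergence $\varepsilon$ from $\tilde O(n^2/\varepsilon^2)$ samples, for any tree and any edge weights. We also prove that polynomial-time learners need $n^{2-o(1)}$ samples for constant accuracy. Under the bipartite form of the conjecture, our dependence on $\varepsilon$ is optimal too. The algorithm summarizes each subtree by one noisy observation of its parent. Its analysis rests on a hierarchical error decomposition that remains valid when the hierarchy is wrong.

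## 1 Introduction

A *latent-tree Ising model* is a distribution over $n$ signs placed at the *leaves* of a tree. The *root* draws a uniform sign and sends it down the tree, and every *edge* flips it with its own probability. A *learner* sees $m$ independent copies of the leaves. It knows neither the tree nor the flip probabilities, and it must output a distribution close to that of the leaves. For instance, in phylogenetics, the leaves are species, the tree is their history, and each sample is a binary trait.

If every node is observed, the Chow–Liu algorithm is both fast and sample-optimal (Daskalakis & Pan, 2021; Bhattacharyya et al., 2021). Hiding the internal nodes costs almost nothing statistically, since $\tilde\Theta(n/\varepsilon^2)$ samples are still necessary and sufficient for total variation error $\varepsilon$. Known efficient algorithms need far more. Cryan et al. (2001) gave the first one with no restriction on the edges, and Kandiros et al. (2023) lowered the sample complexity to $\tilde O(n^{14}/\varepsilon^6)$. They left open whether efficient learners must use more samples than inefficient ones.

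We approach this question with an idea from hierarchical bandits. Hong et al. (2022) work with a known Gaussian tree. They collapse the data under each node into a single noisy observation of its parent. They then split the uncertainty at a node into local terms along its path, each discounted by a product of squared weights. We prove an analogous decomposition for the error made by running such a recursion on a *wrong* tree. Because of the discount, the tree only has to be accurate near one path, and the rest can be learned recursively.

Our results are as follows. First, we design an algorithm, `HierFit`, whose KL error is $\tilde O(n/\sqrt m)$. In total variation, it needs $\tilde O(n^2/\varepsilon^4)$ samples. Second, we deduce that two models whose pairwise correlations differ by less than $\eta$ are at squared Hellinger distance $\tilde O(n\eta)$, whatever their trees. This is tight up to logarithms. Third, we prove a matching computational lower bound by a reduction from planted clique. Together, these results place the polynomial-time KL rate at $n/\sqrt m$, while the unrestricted rate is $\tilde O(n/m)$.

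## 2 Setting

We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. Logarithms are natural unless a base is shown. Mutual information is denoted by $I$. The squared Hellinger distance is $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. Recall that
$$H^2\le \mathrm{TV}\le\sqrt{\mathrm{KL}/2},\qquad H^2\le \mathrm{KL}/2 .$$

The model is a tree $\mathcal T$ with leaves $[n]$, where $n\ge2$, and a *weight* $\theta_e\in[-1,1]$ on each edge. Each node $p$ has a *spin* $Z_p\in\{\pm1\}$. The spin of an arbitrary root is uniform. Independently, the products $Z_pZ_q$ over edges $e=(p,q)$ are independent with means $\theta_e$. The leaf spins are $X=(X_1,\dots,X_n)$ and their law is $P$. The *correlation* $\rho_{ij}=\mathbb E[X_iX_j]$ is the product of the weights on the path from $i$ to $j$.

For $C\subseteq[n]$, we denote the law of $X_C$ by $P_C$. It is again a latent-tree Ising model, and it is *even*: $P_C(-x)=P_C(x)$. By inserting edges of weight $1$ and suppressing nodes of degree $2$, we may assume that internal nodes have degree $3$.

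A *learner* maps $m$ independent samples of $P$ to a distribution $Q$ on $\{\pm1\}^n$. It is *efficient* if it runs in polynomial time and $Q(x)$ can be evaluated from its output in polynomial time. This covers all polynomial-time *proper* learners, which output a latent-tree Ising model.

## 3 Algorithm

The input of `HierFit` is a tolerance $\eta\in(0,1/2]$ and estimates $\hat\rho_{ij}$. We call the estimates *accurate* if
$$|\hat\rho_{ij}-\rho_{ij}|<\eta\quad\text{for all } i\ne j. \tag{1}$$
Accurate estimates do not identify $\mathcal T$, because its edges can be arbitrarily weak or strong. We therefore do not try to recover it. We split the current set of leaves $C$ into parts of at most half its size and learn each part separately. An approximate hierarchy is used only to restore the dependence between the parts.

### 3.1 Hierarchy from an Anchor

Fix a leaf $a\in C$, which we call the *anchor*. For distinct $i,j\in C\setminus\{a\}$, let
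$$\bar\rho_i=|\hat\rho_{ai}|+\eta,\qquad s_{ij}=\frac12\log\max\left\{1,\frac{|\hat\rho_{ij}|-2\eta}{\bar\rho_i\bar\rho_j}\right\}. \tag{2}$$
The score $s_{ij}$ is a lower confidence bound on how far the paths from $a$ to $i$ and $j$ run together.

We cluster $C\setminus\{a\}$ by single linkage. Starting from singletons, we repeatedly take the highest-scoring pair of leaves in different clusters and merge these clusters. This yields a binary tree of clusters. A *merged* cluster $v$ has children $v_1,v_2$, parent $\mathsf{pa}(v)$, and *depth* $t_v$, the score at which it was formed. We set $\mathsf{pa}(C\setminus\{a\})=C$ and $t_C=0$. By construction:

- $t_{\mathsf{pa}(v)}\le t_v$;
- $s_{ij}\le t_v$ for all $i\in v_1$ and $j\in v_2$;
- $v$ is connected by pairs with scores at least $t_v$.

A set is *large* if it has more than $|C|/2$ elements. The large clusters form a path. A *part* is a cluster that is not large but has a large parent. The parts partition $C\setminus\{a\}$. For a leaf $i$ in part $A$, let $\tau_i=t_{\mathsf{pa}(A)}$. We *accept* the anchor if
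$$\bar\rho_i\,e^{2\tau_i}\le3\quad\text{for all } i\in C\setminus\{a\}. \tag{3}$$
Informally, (3) says that no leaf is much closer to the path of large clusters than the anchor is.

### 3.2 Recursive Message Computation

Each cluster $v$ sends its parent a *message* $f_v(x_v)$, which estimates the posterior mean of the parent's spin. For singletons and merged clusters, respectively,
$$f_i=\operatorname{sign}(\hat\rho_{ai})\,(|\hat\rho_{ai}|-\eta)_+\,e^{t_{\mathsf{pa}(i)}}x_i,\qquad f_v=e^{t_{\mathsf{pa}(v)}-t_v}\,\frac{f_{v_1}+f_{v_2}}{1+f_{v_1}f_{v_2}}. \tag{4}$$
Given a distribution $Q_A$ for each part $A$, we move up through the large merged clusters $v$ and set
$$Q_v=(1+f_{v_1}f_{v_2})\,Q_{v_1}Q_{v_2},\qquad Q_C=\tfrac12\,(1+x_af_{C\setminus\{a\}})\,Q_{C\setminus\{a\}}. \tag{5}$$
Suppose that $|f_i|<1$ for all $i$. Then all messages are odd functions with values in $(-1,1)$, so (5) turns even distributions into even distributions. To sample $Q_v$, we sample its children independently and negate $x_{v_2}$ with probability $(1-f_{v_1}f_{v_2})/2$.

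> **Algorithm 1** `HierFit`$(C)$
>
> 1. If $|C|=1$, return the uniform distribution.
> 2. For each $a\in C$, build the hierarchy of Section 3.1. Keep any accepted anchor.
> 3. If there is none, or if $|f_i|\ge1$ for some $i$, return the uniform distribution.
> 4. For each part $A$, set $Q_A\gets$ `HierFit`$(A)$.
> 5. Return $Q_C$ in (5).

The output is $Q=$ `HierFit`$([n])$. Single linkage takes $O(|C|^2)$ arithmetic operations per anchor, so the whole recursion takes $O(n^3)$. Evaluating or sampling $Q$ takes $O(n\log n)$.

## 4 Analysis

This section states the lemmas and the two main theorems, and explains them. The proofs are in Appendices A and B.

### 4.1 Key Steps in the Analysis

Assume (1) and fix a call with $|C|\ge2$. We also assume that $0<|\theta_e|<1$ for all edges, and later remove this assumption by continuity.

Give each edge the *length* $-\log|\theta_e|$. Restrict $\mathcal T$ to the paths between leaves of $C$, suppress nodes of degree $2$, and root the result at the anchor $a$. Let $d(p)$ be the distance of a point $p$ from $a$, and let $d_{ij}$ be that of the lowest common ancestor of leaves $i$ and $j$. With $\alpha_i=|\rho_{ai}|=e^{-d(i)}$, we have
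$$|\rho_{ij}|=\alpha_i\alpha_j\,e^{2d_{ij}}. \tag{6}$$
Subdividing an edge does not change $P$, so any point can be given a spin. We choose the signs of hidden spins so that they are positively correlated with $X_a$.

Our clusters need not be subtrees of $\mathcal T$. The first lemma shows that each of them still lies under a true point of the right depth.

**Lemma 1.** *For every anchor and merged cluster $v$, there is a point $\pi(v)$ with $d(\pi(v))=t_v$ that is a strict ancestor of all leaves in $v$. With $\pi(C)=a$, the point $\pi(\mathsf{pa}(v))$ lies on the path from $a$ to $\pi(v)$. Moreover, $|f_i|<1$ for all $i$, and some anchor is accepted.*

From now on, the anchor is the one kept by the algorithm, and the tree is subdivided at all points $\pi(v)$. It has at most $3|C|$ edges. For a merged cluster $v$, define
$$I_v=I(X_{v_1};X_{v_2}\mid Z_{\pi(v)}).$$
This is the dependence that the merge ignores. It would be zero in the true hierarchy. We also define the *discount* $\omega_v$. It is $1$ if $v$ is large, including $v=C$. Otherwise it is $e^{-2(t_v-\tau_i)}$ for any $i\in v$, the product of the squared weights from $v$ to its nearest large ancestor.

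**Lemma 2.** *The error of the call decomposes as*
$$\mathrm{KL}(P_C\|Q_C)\le\sum_{\text{parts }A}\mathrm{KL}(P_A\|Q_A)+\sum_{\text{merged }v}\omega_vI_v+6|C|\eta .$$

This is our counterpart of the variance decomposition of Hong et al. (2022, Lemma 2). The errors of the parts enter with coefficient one. Any larger constant would grow into a power of $n$ over the recursion.

Next we spread each $I_v$ over the edges of the true tree. Let $L=\log(n/\eta)$. For an edge $e$ from $p$ down to $q$ and a set of leaves $A$, let
$$w_e=e^{2d(q)}-e^{2d(p)},\qquad W_e(A)=\sum_{i\in A\text{ below }e}\alpha_i^2 .$$

**Lemma 3.** *For any disjoint sets of leaves $A,B$ below a node $o$,*
$$I(X_A;X_B\mid Z_o)\le\sum_{e\text{ below }o}\Big(L\,w_e\min\{W_e(A),W_e(B)\}+\frac\eta n\Big).$$

The minimum lets us choose, edge by edge, which side pays. A suitable choice makes every leaf pay only $\tilde O(\eta)$ over all merges.

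**Lemma 4.** $\displaystyle\sum_{\text{merged }v}\omega_vI_v\le30\,|C|\,\eta L\log_2^2(2n)+3|C|\eta$.

### 4.2 Error Bound

The lemmas combine into our first main result.

**Theorem 5.** *For any latent-tree Ising model $P$ and any estimates that satisfy (1), the output of `HierFit` satisfies*
$$\mathrm{KL}(P\|Q)\le\mathcal E(n,\eta):=33\,n\eta\,\log_2^3(2n)\log(n/\eta).$$
*In particular, this holds with probability at least $1-\delta$ for the empirical correlations of $m$ samples and $\eta=\sqrt{2\log(n^2/\delta)/m}$, provided that $\eta\le1/2$.*

Thus $\tilde O(n^2/\varepsilon^2)$ samples give KL error $\varepsilon$, and $\tilde O(n^2/\varepsilon^4)$ samples give total variation error $\varepsilon$. The bound does not depend on the shape of the tree or on its weights.

The algorithm sees $P$ only through its correlations, which has a structural consequence.

**Corollary 6.** *Let $P,P'$ be latent-tree Ising models on leaves $[n]$, possibly with different trees. If all their correlations differ by less than $\eta\le1/2$, then $H^2(P,P')\le2\mathcal E(n,\eta)$.*

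To see this, run `HierFit` on the correlations of $P$. They are accurate for both models, so $H^2(P,Q)$ and $H^2(P',Q)$ are at most $\mathcal E/2$. Now apply the triangle inequality for $H$.

So correlation accuracy $\tilde\Theta(1/n)$ determines the model to within a small constant. The bounds of Kandiros et al. (2023) are $\mathrm{TV}\le2n^2\eta$ for a shared tree and $\mathrm{TV}=O(Dn^5\eta)$ in general, where $D$ is the smaller diameter. They require accuracy $n^{-2}$ and $(Dn^5)^{-1}$, respectively, although they are better for very small $\eta$.

The corollary is tight up to logarithms. Take $n/2$ independent pairs of leaves, with correlation $1$ under $P$ and $1-\eta/2$ under $P'$. Then $H^2(P,P')=1-(1-\eta/4)^{n/4}=\Omega(\min\{1,n\eta\})$.

### 4.3 Higher Error due to Computation

An unrestricted learner does much better than Theorem 5. The following bound is standard.

**Proposition 7.** *There is a learner with $\mathbb E\,\mathrm{KL}(P\|Q)=O(n\log(nm)/m)$ for every $P$.*

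We show that efficient learners cannot. We use two conjectures. Each says that no randomized polynomial-time test tells two distributions apart with error probability $o(1)$.

**Planted clique** (Jerrum, 1992; Berthet & Rigollet, 2013). One distribution is a uniformly random graph on $V$ vertices. The other adds a clique on $\kappa\le V^{1/2-\beta}$ random vertices, where $\beta>0$ is fixed.

**Bipartite planted clique** (Brennan & Bresler, 2020). One distribution is a uniformly random binary $V\times N$ matrix, with $V$ and $N$ polynomially related. The other sets a random $\kappa\times k$ submatrix to ones, where $\kappa=o(\sqrt V)$ and $k=o(\sqrt N)$.

**Theorem 8.** *Fix $\gamma\in(0,1)$ and $c\ge0$, and let $\varepsilon=n^{-c}/2$. Suppose that an efficient learner uses at most $n^{2-\gamma}/\varepsilon^2$ samples and attains $H^2(P,Q)\le\varepsilon$ with probability at least $1/2$, for all large $n$ and all $P$. Then the bipartite planted clique conjecture is false. If $c=0$, the planted clique conjecture is false as well.*

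Since $H^2$ is at most both TV and KL, the theorem applies to these losses too. Under planted clique, the efficient sample complexity at any constant accuracy $\varepsilon\le1/2$ is therefore $n^{2\pm o(1)}$, against $\tilde\Theta(n)$ without a time limit. This answers the question of Kandiros et al. (2023) for unknown trees. Under the bipartite conjecture, the KL rate $n/\sqrt m$ cannot be improved by any power of $n$ at polynomial sample sizes $m\ge n^2$.

The hard models have height two. Their leaves form many small groups, and each group flips together in slightly less than a $1/\sqrt m$ fraction of the samples. Finding one such group is a planted clique problem. Yet almost $n/\sqrt m$ of the probability mass contains a flipped group, so a more accurate learner must have found many of them.

## 5 Related Work

Much of the literature on latent trees aims to recover the tree itself. This needs assumptions on the weights (Devroye et al., 2024) or yields only a partial tree (Daskalakis et al., 2011). Learning the leaf distribution goes back to Farach & Kannan (1999) and Cryan et al. (2001). Mossel & Roch (2005) showed that general latent trees over larger alphabets are as hard to learn as noisy parities. That barrier does not apply to Ising models, where the issue is the polynomial exponent.

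The closest work is Kandiros et al. (2023). Building on Bresler & Karzand (2020), they bound total variation by correlation error and then fit one tree to all correlations. We proceed in the opposite order, and obtain the correlation bound from the learner. Their learner is proper and ours is not. Our lower bound covers both. For a known tree, they use $\tilde O(n^4/\varepsilon^2)$ samples in total variation, and our bound is smaller when $\varepsilon$ exceeds $1/n$ by a polylogarithmic factor.

Several of our tools are borrowed. The plan of aggregating subtrees and summing discounted local terms comes from Hong et al. (2022), and the update (4) is belief propagation (Pearl, 1988). The discount is the strong data processing inequality of Ahlswede & Gács (1976). Inequality (12) below is a form of the bound of Evans et al. (2000). Rooting at a leaf to reduce tree fitting to hierarchical clustering follows Agarwala et al. (1999). Lemma 4 adapts the heavy-path decomposition of Sleator & Tarjan (1983). A similar rate appears in Soloff et al. (2020) for Gaussians with nonnegative partial correlations, by a different argument.

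In the lower bound, viewing the rows of a planted matrix as samples follows Berthet & Rigollet (2013) and Feldman et al. (2017). Hiding one planted set among artificial copies was used by Kothari et al. (2023).

## 6 Conclusions

We studied how many samples are needed to learn a latent-tree Ising model in polynomial time when its tree is unknown. Assuming planted clique, the answer at constant accuracy is $n^{2\pm o(1)}$, the square of the statistical requirement. The upper bound is unconditional and uses only pairwise correlations.

Some questions remain. Our bounds match in $\varepsilon$ for KL and squared Hellinger error, but in total variation they leave a gap between $\varepsilon^{-2}$ and $\varepsilon^{-4}$. We do not determine whether a gap exists when the tree is known. We also do not give a proper learner, although Corollary 6 reduces this task to fitting the correlations. Finally, Theorem 8 does not cover hypotheses that can be sampled but not evaluated.

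## References

- Agarwala, R., Bafna, V., Farach, M., Paterson, M., and Thorup, M. On the approximability of numerical taxonomy (fitting distances by tree metrics). *SIAM J. Comput.*, 1999.
- Ahlswede, R. and Gács, P. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.
- Berthet, Q. and Rigollet, P. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.
- Bhattacharyya, A., Gayen, S., Price, E., and Vinodchandran, N. V. Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*, 2021.
- Brennan, M. and Bresler, G. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
- Bresler, G. and Karzand, M. Learning a tree-structured Ising model in order to make predictions. *Ann. Statist.*, 2020.
- Cryan, M., Goldberg, L. A., and Goldberg, P. W. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comput.*, 2001.
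- Daskalakis, C., Mossel, E., and Roch, S. Phylogenies without branch bounds: Contracting the short, pruning the deep. *SIAM J. Discrete Math.*, 2011.
- Daskalakis, C. and Pan, Q. Sample-optimal and efficient learning of tree Ising models. *STOC*, 2021.
- Devroye, L., Lugosi, G., and Zwiernik, P. Learning latent tree models with small query complexity. arXiv:2408.15624, 2024.
- Diaconis, P. and Freedman, D. Finite exchangeable sequences. *Ann. Probab.*, 1980.
- Evans, W., Kenyon, C., Peres, Y., and Schulman, L. J. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.
- Farach, M. and Kannan, S. Efficient algorithms for inverting evolution. *J. ACM*, 1999.
- Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.
- Hong, J., Kveton, B., Katariya, S., Zaheer, M., and Ghavamzadeh, M. Deep hierarchy in bandits. *ICML*, 2022.
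- Jerrum, M. Large cliques elude the Metropolis process. *Random Struct. Algorithms*, 1992.
- Kandiros, V., Daskalakis, C., Dagan, Y., and Choo, D. Learning and testing latent-tree Ising models efficiently. *COLT*, 2023. arXiv:2211.13291.
- Kothari, P., Vempala, S., Wein, A., and Xu, J. Is planted coloring easier than planted clique? *COLT*, 2023.
- Mossel, E. and Roch, S. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.
- Pearl, J. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.
- Sleator, D. and Tarjan, R. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 1983.
- Soloff, J., Guntuboyina, A., and Jordan, M. I. Covariance estimation with nonnegative partial correlations. Preprint, 2020.
- Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## A Upper Bound Proofs

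Let $\mathrm{kl}(\mu,f)$ be the KL divergence between the distributions on $\{\pm1\}$ with means $\mu$ and $f$. It is the Bregman divergence of negative entropy, whose second derivative at $y$ is $1/(1-y^2)$. So
$$\mathrm{kl}(\mu,f)=(\mu-f)^2\int_0^1\frac{(1-s)\,ds}{1-(f+s(\mu-f))^2}.$$
It follows that, for $|\theta|\le1$,
$$\mathrm{kl}(\theta\mu,\theta f)\le\theta^2\,\mathrm{kl}(\mu,f),\qquad \mathrm{kl}(\mu,0)\ge\mu^2/2. \tag{7}$$
For $0\le f\le\mu\le1$ and $f<1$, bounding KL by the $\chi^2$ divergence gives
$$\mathrm{kl}(\mu,f)\le\frac{(\mu-f)^2}{1-f^2}\le\mu(\mu-f), \tag{8}$$
where we used $(\mu-f)/(1-f)\le\mu$.

### A.1 Proof of Lemma 1

By (1), $\bar\rho_i\ge\alpha_i$ and $|\hat\rho_{ij}|-2\eta\le|\rho_{ij}|$. Hence (2) and (6) give $s_{ij}\le d_{ij}$. Two leaves with $s_{ij}\ge t_v$ therefore share a strict ancestor at depth $t_v$. Since $v$ is connected by such pairs, all its leaves share this ancestor, and we call it $\pi(v)$. Both $\pi(v)$ and $\pi(\mathsf{pa}(v))$ are ancestors of any leaf in $v$, and $t_{\mathsf{pa}(v)}\le t_v$, so they are ordered as claimed. Also, $|f_i|\le\alpha_ie^{t_{\mathsf{pa}(i)}}<1$ because $t_{\mathsf{pa}(i)}<d(i)$.

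It remains to find an accepted anchor. If $\tau_i=0$, then (3) holds for $i$ because $\bar\rho_i\le1+2\eta$. This settles $|C|=2$.

For $|C|\ge3$, let $o$ be a centroid, that is, an internal node whose removal leaves at most $|C|/2$ leaves of $C$ in each component. Let $a$ be the leaf of $C$ closest to $o$. Fix $i$ with $\tau_i>0$, and let $v$ be the parent of its part, so that $t_v=\tau_i$.

The cluster $v$ is large and is connected by pairs with positive scores. So one of these pairs, say $j,j'$, is separated by $o$. Its score is positive, so $|\hat\rho_{jj'}|>2\eta$ and $|\rho_{jj'}|>\eta$. The path from $j$ to $j'$ contains $o$ and lies below $\pi(v)$. Thus $\pi(v)$ is on the path from $a$ to $o$. By the choice of $a$,
$$\eta<|\rho_{jj'}|=e^{-\operatorname{dist}(j,o)-\operatorname{dist}(j',o)}\le e^{-2d(o)}\le e^{-2\tau_i}.$$
Again by the choice of $a$,
$$\operatorname{dist}(i,\pi(v))\ge\operatorname{dist}(i,o)-\operatorname{dist}(\pi(v),o)\ge d(o)-\operatorname{dist}(\pi(v),o)=\tau_i .$$
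So $d(i)\ge2\tau_i$ and $\alpha_i\le e^{-2\tau_i}$. We conclude that $\bar\rho_i\le\alpha_i+2\eta\le3e^{-2\tau_i}$. ∎

We will use two properties of the discounts. First, they are at most $1$ and do not decrease from a cluster to its parent. Second, by their definition and (3), for any merged cluster $v$ or $v=C$,
$$\omega_v\,e^{2t_v}\,\bar\rho_i\le e^{2\tau_i}\bar\rho_i\le3\quad\text{for all } i\in v\setminus\{a\}. \tag{9}$$

### A.2 Proof of Lemma 2

For a cluster $v$, define the true message and the error of our message as
$$\mu_v=\mathbb E[Z_{\pi(\mathsf{pa}(v))}\mid X_v],\qquad D_v=\mathbb E\,\mathrm{kl}(\mu_v,f_v).$$

**One merge.** Fix a merged cluster $v$ and let $Z=Z_{\pi(v)}$. Consider the distribution
$$R(z,x_v)=\tfrac12\,(1+zf_{v_1})P_{v_1}(x_{v_1})\,(1+zf_{v_2})P_{v_2}(x_{v_2}).$$
We compute the divergence of the law of $(Z,X_v)$ from $R$ in two ways.

By Bayes' rule, the law of $X_{v_1}$ given $Z=z$ is $(1+z\mu_{v_1})P_{v_1}$, and likewise for $v_2$. Conditioning on $Z$ first, the divergence equals $I_v+D_{v_1}+D_{v_2}$.

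Under $R$, the marginal of $x_v$ is $(1+f_{v_1}f_{v_2})P_{v_1}P_{v_2}$, and the conditional mean of $z$ is $g=(f_{v_1}+f_{v_2})/(1+f_{v_1}f_{v_2})$. Conditioning on $X_v$ first, the divergence equals $G_v+D'_v$, where
$$G_v=\mathrm{KL}\big(P_v\,\|\,(1+f_{v_1}f_{v_2})P_{v_1}P_{v_2}\big)\ge0,\qquad D'_v=\mathbb E\,\mathrm{kl}(\mathbb E[Z\mid X_v],g).$$

All leaves of $v$ lie below $\pi(v)$. So, with $\theta=e^{t_{\mathsf{pa}(v)}-t_v}$, the Markov property gives $\mu_v=\theta\,\mathbb E[Z\mid X_v]$, while $f_v=\theta g$. By (7), $D_v\le\theta^2D'_v$. Therefore
$$e^{2(t_v-t_{\mathsf{pa}(v)})}D_v+G_v\le D_{v_1}+D_{v_2}+I_v. \tag{10}$$

**Summing the merges.** If $v$ is not large, then $\omega_v\,e^{2(t_v-t_{\mathsf{pa}(v)})}=\omega_{\mathsf{pa}(v)}$. If $v$ is large, then $\omega_v=\omega_{\mathsf{pa}(v)}=1$. In both cases, multiplying (10) by $\omega_v$ gives
$$\omega_{\mathsf{pa}(v)}D_v+\mathbf 1\{v\text{ is large}\}\,G_v\le\omega_v(D_{v_1}+D_{v_2}+I_v).$$
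We sum over all merged clusters. The intermediate message errors cancel, and
$$D_{C\setminus\{a\}}+\sum_{\text{large merged }v}G_v\le\sum_{\text{merged }v}\omega_vI_v+\sum_{i\in C\setminus\{a\}}\omega_{\mathsf{pa}(i)}D_i. \tag{11}$$

By (5), for each large merged $v$,
$$\mathrm{KL}(P_v\|Q_v)=G_v+\mathrm{KL}(P_{v_1}\|Q_{v_1})+\mathrm{KL}(P_{v_2}\|Q_{v_2}).$$
Since $Z_{\pi(C)}=X_a$, we also have
$$\mathrm{KL}(P_C\|Q_C)=D_{C\setminus\{a\}}+\mathrm{KL}(P_{C\setminus\{a\}}\|Q_{C\setminus\{a\}}).$$
So the left side of (11) equals $\mathrm{KL}(P_C\|Q_C)-\sum_A\mathrm{KL}(P_A\|Q_A)$.

**Leaves.** Let $t=t_{\mathsf{pa}(i)}$. Then $\mu_i=\rho_{ai}e^tX_i$. By (1), $f_i$ lies between $0$ and $\mu_i$, and $|\mu_i-f_i|\le2\eta e^t$. Thus (8) and (9) give
$$\omega_{\mathsf{pa}(i)}D_i\le2\eta\,\alpha_i\,\omega_{\mathsf{pa}(i)}e^{2t}\le6\eta .$$
Substituting this into (11) proves the lemma. ∎

### A.3 Proof of Lemma 3

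For a node $q$, let $A_q$ and $B_q$ be the leaves of $A$ and $B$ in its subtree. Define $J(q)=I(X_{A_q};X_{B_q}\mid Z_q)$. At a leaf, $J=0$. The subtrees of the children of $p$ are independent given $Z_p$, so
$$J(p)=\sum_{\text{children }q}I(X_{A_q};X_{B_q}\mid Z_p).$$
By the chain rule and the Markov property,
$$I(X_{A_q};X_{B_q}\mid Z_p)\le I(X_{A_q};X_{B_q},Z_q\mid Z_p)=I(X_{A_q};Z_q\mid Z_p)+J(q).$$
The same holds with $A$ and $B$ exchanged. By induction, it suffices to show that for every edge $e$ from $p$ down to $q$,
$$I(X_{A_q};Z_q\mid Z_p)\le L\,w_eW_e(A)+\eta/n .$$

We may assume that $A_q$ is nonempty. Let $\mu(x)=\mathbb E[Z_q\mid X_{A_q}=x]$. We first show that
$$\mathbb E\,\mu^2\le2\,I(Z_q;X_{A_q})\le2\sum_{i\in A_q}e^{-2\operatorname{dist}(q,i)}=2e^{2d(q)}W_e(A). \tag{12}$$
The first inequality follows from $I(Z_q;X_{A_q})=\mathbb E\,\mathrm{kl}(\mu,0)$ and (7). The second is an induction from the leaves. At a leaf of $A$, the information is $\log2\le1$. By (7), it shrinks by at least the squared weight across an edge. It is subadditive over the children of a node, because they are conditionally independent.

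The law of $X_{A_q}$ given $Z_q=z$ is $(1+z\mu)P_{A_q}$, where $\mu$ is odd and $P_{A_q}$ is even. So the unordered pair $\{X_{A_q},-X_{A_q}\}$ is independent of $(Z_p,Z_q)$. Given that this pair is $\{x,-x\}$, write $X_{A_q}=\xi x$ with $\xi\in\{\pm1\}$. The sign $\xi$ has mean $\mu(x)Z_q$ given both spins, and mean $\mu(x)\theta_eZ_p$ given $Z_p$ alone. By (7), the information that $\xi$ carries about $Z_q$ given $Z_p$ is
$$\mathbb E\,\mathrm{kl}\big(\mu(x)Z_q,\mu(x)\theta_eZ_p\big)\le\mu(x)^2\,\mathbb E\,\mathrm{kl}(Z_q,\theta_eZ_p)=\mu(x)^2\,\mathrm h(b).$$
Here $\mathrm h$ is the binary entropy and $b=(1-|\theta_e|)/2$. Averaging over the pair gives
$$I(X_{A_q};Z_q\mid Z_p)\le\mathrm h(b)\,\mathbb E\,\mu^2 .$$

Let $\zeta=\eta/n$. Since $1+\log y\le y$,
$$\mathrm h(b)\le b+b\log(1/b)=bL+b\big(1+\log(\zeta/b)\big)\le bL+\zeta .$$
Moreover, $2b\,e^{2d(q)}\le(1-\theta_e^2)e^{2d(q)}=w_e$. Bounding $\mathbb E\,\mu^2$ by (12) in the first term and by $1$ in the second gives the claim. ∎

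### A.4 Proof of Lemma 4

**Separated leaves share little.** Let $u$ be the smallest cluster that contains two distinct leaves $i$ and $j$. Then $s_{ij}\le t_u$, so by (1) and (2),
$$|\rho_{ij}|\le3\eta+\bar\rho_i\bar\rho_j\,e^{2t_u}.$$
Also, $\bar\rho_i\bar\rho_j-\alpha_i\alpha_j\le2\eta(\bar\rho_i+\bar\rho_j)$. By (6) and (9),
$$\omega_u\alpha_i\alpha_j\big(e^{2d_{ij}}-e^{2t_u}\big)\le3\eta+2\eta\,\omega_ue^{2t_u}(\bar\rho_i+\bar\rho_j)\le15\eta .$$
Every merged cluster $v\subseteq u$ has $\omega_v\le\omega_u$ and $t_v\ge t_u$. Therefore
$$\omega_v\,\alpha_i^2\big(e^{2d_{ij}}-e^{2t_v}\big)_+\le15\eta\,\frac{\alpha_i}{\alpha_j}\quad\text{for all merged } v\subseteq u. \tag{13}$$

**Leaders.** We now work in the true rooted tree. The *class* of leaf $i$ is $c_i=\lfloor\log_2(1/\alpha_i)\rfloor$. The class of a node is the smallest class of a leaf in its subtree. Each non-leaf node *prefers* a child of the smallest class, breaking ties in favor of more leaves, and then arbitrarily. The *leader* of an edge is the leaf reached from its lower endpoint by following preferred children. It has the same class as that endpoint.

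Let $\mathcal L_i$ be the set of leaders of the edges above leaf $i$, excluding $i$ itself. We claim that
$$\sum_{j\in\mathcal L_i}\frac{\alpha_i}{\alpha_j}\le2\log_2(2n). \tag{14}$$
Walk from $i$ to the root. The class of the leader never increases. Whenever the leader changes, either its class drops, or the number of leaves in the current subtree at least doubles. Note that $\alpha_i/\alpha_j\le2^{1+c_j-c_i}$. The changes with a drop in class contribute at most $1+\frac12+\frac14+\dots\le2$. There are at most $\log_2n$ other changes, and each contributes at most $2$. This proves (14).

**Charging.** We apply Lemma 3 to each $I_v$, with $o=\pi(v)$. There are at most $|C|$ merges and $3|C|$ edges, so the terms $\eta/n$ add up to at most $3|C|\eta$.

For an edge $e$ below $\pi(v)$ with leader $j$, we bound the minimum in Lemma 3 by $W_e$ of one child of $v$:

- if $j\in v$, we take the child that does not contain $j$;
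- if $j\notin v$, we take the child with fewer elements, breaking ties arbitrarily.

Each leaf $i$ that is in this child and below $e$ is *charged* $\omega_v\alpha_i^2w_e$. In both cases, $j\in\mathcal L_i$, and the smallest cluster that contains $i$ and $j$ contains $v$.

Fix $i$, $j$, and $v$. The edges that produce such charges lie on the path from $\pi(v)$ down to the lowest common ancestor of $i$ and $j$. Their values $w_e$ telescope to at most $(e^{2d_{ij}}-e^{2t_v})_+$. By (13), these charges total at most $15\eta\,\alpha_i/\alpha_j$.

Now fix only $i$ and $j$. At most one merge falls under the first case, the one that joins $i$ and $j$. At most $\log_2n$ merges fall under the second, since each at least doubles the cluster of $i$. By (14), the total charge to leaf $i$ is at most
$$15\eta\cdot\log_2(2n)\cdot2\log_2(2n).$$
Summing over $i$ and multiplying by $L$ proves the lemma. ∎

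### A.5 Proof of Theorem 5

First suppose that $0<|\theta_e|<1$ for all edges. By Lemma 1, Algorithm 1 never returns in line 3. Since $L\ge1$ and $\log_2(2n)\ge2$, Lemmas 2 and 4 give
$$\mathrm{KL}(P_C\|Q_C)\le\sum_{\text{parts }A}\mathrm{KL}(P_A\|Q_A)+33\,|C|\,\eta L\log_2^2(2n)$$
for every call with $|C|\ge2$. Calls on singletons have no error. The sets at one level of the recursion are disjoint, and their sizes at least halve from level to level. So at most $\log_2n$ levels contribute, and the bound follows.

For general weights, take models $P^{(r)}\to P$ on the same tree, with all $|\theta_e|\in(0,1)$. The inequalities in (1) are strict, so the estimates are accurate for $P^{(r)}$ when $r$ is large. The output $Q$ depends only on the estimates and $\eta$. By lower semicontinuity,
$$\mathrm{KL}(P\|Q)\le\liminf_r\mathrm{KL}(P^{(r)}\|Q)\le\mathcal E(n,\eta).$$

Finally, by Hoeffding's inequality and a union bound, the empirical correlations violate (1) with probability at most $n^2e^{-m\eta^2/2}=\delta$. ∎

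### A.6 Proof of Proposition 7

Round every weight toward zero to a multiple of $1/m$. The edge flips are independent, so by (8) and data processing, the divergence from $P$ to the rounded model is at most $2n/m$. There are at most $J=(2n)^n(2m+1)^{2n}$ rounded models.

We use the mixture method of Yang & Barron (1999). Put a uniform prior on the rounded models, and let $Q^{(t)}$ be the posterior predictive distribution after $t$ samples. The mixture dominates $1/J$ times each of its components. So the chain rule gives
$$\sum_{t=0}^m\mathbb E\,\mathrm{KL}(P\|Q^{(t)})\le\log J+(m+1)\frac{2n}m .$$
By convexity, the average of $Q^{(0)},\dots,Q^{(m)}$ has the claimed error. ∎

## B Proof of Theorem 8

We turn the learner into a test. We may assume that it uses exactly $m=\lfloor n^{2-\gamma}/\varepsilon^2\rfloor$ samples.

### B.1 From Cliques to Independent Rows

Given $V$, choose $n$ and the planted size $\kappa$ so that
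$$V=\Theta\big(n^{2-\gamma/2}/\varepsilon^2\big),\qquad\kappa=\Theta\big(n^{1-3\gamma/8}/\varepsilon\big).$$
Then $\kappa/\sqrt V=\Theta(n^{-\gamma/8})$, so $\kappa\le V^{1/2-\beta}$ for some fixed $\beta>0$ and all large $V$. Let
$$N=\lceil n^{1-\gamma/16}\rceil,\qquad R=2m\lceil\log n\rceil .$$
Both are $o(V)$. We extract a binary $R\times N$ matrix from the input, and denote its set of planted columns by $S$.

In the bipartite problem, we use $N$ columns, of which $k_0=\lceil n^{\gamma/16}\rceil=o(\sqrt N)$ are planted. We keep the first $R$ rows.

In the graph problem, where $c=0$, we use the first $N$ vertices as columns and the next $R$ as rows. Then $|S|$ is hypergeometric with mean $k_0=N\kappa/V=\Theta(n^{\gamma/16})$. By Chebyshev's inequality, $|S|\in[k_0/2,2k_0]$ with probability $1-o(1)$.

Condition on $S$, and let $k=|S|\in[k_0/2,2k_0]$. The indicators of the planted rows are $R$ draws without replacement from a two-color urn with at least $V-N$ balls. The marked fraction is $\lambda=\kappa/V$ in the bipartite problem and $\lambda=(\kappa-k)/(V-N)$ in the graph problem. In both, $\lambda$ is determined by $k$, and
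$$\lambda=\Theta\big(\varepsilon\,n^{-1+\gamma/8}\big).$$

For a two-color urn with $U$ balls, $R$ draws with and without replacement differ in total variation by at most $4R/U$ (Diaconis & Freedman, 1980). So, at a cost of $o(1)$ in error probability, we may assume that each row is planted independently with probability $\lambda$. A planted row has ones on $S$. All other entries are independent fair bits, as are all entries in the null case.

### B.2 Hard Models

Take disjoint *groups* of $k$ leaves from $[n-1]$, and build a tree of height two:

- Leaf $n$ is joined to the root with weight $1$.
- Each group has a hidden node, joined to the root with weight $1-2\lambda$ and to the leaves of the group with weight $1/3$.
- Every other leaf is joined to the root with weight $1/3$.

Let $Y_i=\mathbf 1\{X_i\ne X_n\}$ for $i<n$. Then $X_n$ is uniform and independent of $Y$. A group is *active* if its hidden spin differs from that of the root. This happens independently with probability $\lambda$. Given the active groups, the bits $Y_i$ are independent, with mean $2/3$ inside active groups and $1/3$ elsewhere.

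We use $M=\lceil5\varepsilon/\lambda\rceil=\Theta(n^{1-\gamma/8})$ groups. Note that $N+Mk=o(n)$, and that $M\lambda\le6\varepsilon$ for large $n$.

### B.3 The Test

Let $\Lambda=n^{\log n}$. Split the rows into $\lceil\log n\rceil$ batches of $2m$. For each batch and each integer $k\in[k_0/2,2k_0]$, run the following *trial*.

1. Independently change each one in the batch to zero with probability $1/3$. Fair bits now have mean $1/3$, and planted bits have mean $2/3$.
2. Append $M-1$ artificial groups of $k$ columns, generated as in Appendix B.2. Then append independent columns with mean $1/3$ until there are $n-1$ columns.
3. Permute the columns uniformly at random. Treat each row as $Y$, draw a uniform $X_n$ for it, and form $X$.
4. Run the learner on the first $m$ rows to get $Q$.
5. Let $P^-$ be the model with only the artificial groups, which is known to the test. The trial *fires* if $Q(x)\ge\Lambda P^-(x)$ for one of the last $m$ rows $x$.

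The test answers "planted" if any trial fires. It runs in polynomial time.

**Null case.** Given the permutation, the last $m$ rows have law $P^-$ and are independent of $Q$. Since $\mathbb E_{P^-}[Q(X)/P^-(X)]=1$, Markov's inequality shows that each row causes firing with probability at most $1/\Lambda$. Only polynomially many rows are checked, so the test errs with probability $o(1)$.

**Planted case.** Consider the trials with $k=|S|$. They are independent given $S$. So it suffices to show that each fires with probability bounded away from zero.

Given the permutation, the rows of such a trial are independent samples of a model $P$ with $M$ groups. One of them, the *hidden group*, is the image of $S$. The permutation makes the ordered list of groups uniform among all lists of $M$ disjoint $k$-sets, while $P$ depends only on the unordered list. So, given $P$ and $Q$, the hidden group is uniform among the $M$ groups, and the last $m$ rows are independent samples of $P$.

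With probability at least $1/2$, we have $H^2(P,Q)\le\varepsilon$. Fix such $P$ and $Q$, and let $F=\{x:Q(x)\ge P(x)/\Lambda\}$. By Cauchy–Schwarz on $F$,
$$1-\varepsilon\le\sum_x\sqrt{P(x)Q(x)}\le\sqrt{P(F)}+\Lambda^{-1/2}.$$
Hence $P(F)\ge(1-\varepsilon)^2-2\Lambda^{-1/2}$. The probability that no group is active is at most $e^{-5\varepsilon}\le(1-\varepsilon)^3$, since $\varepsilon\le1/2$. Let $g_j$ be the probability of $F$ given that group $j$ is active. For large $n$,
$$\lambda\sum_{j=1}^Mg_j\ge\mathbb P(X\in F\text{ and some group is active})\ge\varepsilon(1-\varepsilon)^2-2\Lambda^{-1/2}\ge\frac\varepsilon5 .$$
Since $M\lambda\le6\varepsilon$, the average of the $g_j$ is at least $1/30$. So at least a $1/60$ fraction of the groups have $g_j\ge1/60$. The hidden group is one of them with probability at least $1/60$. Suppose that it is, and call it $S'$.

The models $P$ and $P^-$ differ only in this group, and
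$$\frac{P(X)}{P^-(X)}=1-\lambda+\lambda\,2^{\sum_{i\in S'}(2Y_i-1)} .$$
When $S'$ is active, the exponent has mean $k/3$. By Hoeffding's inequality, it is at least $k/6$ except with probability $e^{-k/72}$. So each of the last $m$ rows, independently and with probability at least $\lambda(1/60-e^{-k/72})$, lies in $F$ and has exponent at least $k/6$. For such a row and large $n$,
$$\frac{Q(X)}{P^-(X)}\ge\frac{\lambda\,2^{k/6}}{\Lambda}\ge\Lambda,$$
because $k=\Theta(n^{\gamma/16})$.

Since $m\lambda=\Theta(n^{1-7\gamma/8}/\varepsilon)\to\infty$, such a row exists with probability $1-o(1)$. Each trial with $k=|S|$ therefore fires with probability at least $1/120-o(1)$. There are $\lceil\log n\rceil$ of these trials, so the test errs with probability $o(1)$ in the planted case too. ∎
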